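# Weisfeiler-Lehman Kernels Are Harder on Sets than on Tuples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Higher-order Weisfeiler-Lehman kernels count the pairs of $k$-tuples, or of $k$-sets, of two graphs that receive the same label. Sets were introduced as the scalable option. We show that they are the expensive one. Consider graphs with $n$ nodes and maximum degree $n^{o(1)}$, and a fixed number of iterations. We evaluate tuple kernels exactly in time $n^{\lfloor k/4\rfloor+1+o(1)}$, which is almost linear for $k\le3$. For every fixed $k$ we approximate them deterministically, with any constant relative error, in time $n^{1+o(1)}$. In contrast, under the $2k$-SUM conjecture, merely deciding whether the local set kernel of iteration two is nonzero takes time $n^{k-o(1)}$, even on unlabeled trees. This matches the direct algorithm. For constant maximum degree $\Delta$, the set kernel turns from almost linear time to conditionally intractable at about $\log_{\Delta-1}\log n$ iterations.

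## I. INTRODUCTION

The Weisfeiler-Lehman subtree kernel [2] owes much of its success to its linear running time. Its higher-order relatives see more structure, but they label about $n^k$ objects. Morris, Kersting, and Mutzel [1] therefore replaced $k$-tuples by $k$-sets, restricted the refinement to local neighbors, and resorted to sampling. Morris, Rattan, and Mutzel [3] later returned to tuples and identified the $\Omega(n^k)$ running time as the main obstacle to large graphs.

That bound is the cost of writing down all labels. A kernel method, however, needs only one number for each pair of graphs. We ask what this number costs, and whether passing from tuples to sets makes it cheaper.

On graphs of low degree it makes it much more expensive. The label of a tuple factors uniquely into labels of small clusters, so equal labels can be found factor by factor. The label of a set pools the contributions of its members, and the last iteration reveals only their sum. Finding equal labels then means finding equal sums.

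### A. Contributions

*a) Fast Algorithms for Tuple Kernels:* We evaluate three tuple kernels without enumerating the tuples (Theorems 1 and 2). They are based on the classical $k$-WL, the $\delta$-$k$-LWL of [3], and the ordered version of the $k$-LWL of [1]. The last one uses the same moves as the $k$-LWL and computes labels that are at least as informative.

*b) A Tight Lower Bound for Set Kernels:* Under the $2k$-SUM conjecture, the exponent $k$ is optimal for the $k$-LWL kernel, on unlabeled trees and for any relative error (Theorem 3). The same lower bound holds for the global set kernel on labeled forests (Proposition 2).

*c) A Threshold for Bounded-degree Graphs:* We determine, up to a factor $1\pm o(1)$, the number of iterations at which the $k$-LWL kernel becomes hard for constant degree and a constant alphabet (Theorem 4).

TABLE I: Time for one kernel value for fixed $k\ge2$, a fixed iteration $h\ge2$, and maximum degree $n^{o(1)}$. Optimality is conditional.

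| Kernel | Exact | Constant relative error |
|---|---|---|
| Tuples | $n^{\lfloor k/4\rfloor+1+o(1)}$ | $n^{1+o(1)}$ |
| Sets ($k$-LWL) | $n^{k+o(1)}$, optimal | $n^{k+o(1)}$, optimal |

### B. Related Work

The sampling algorithms of [1] approximate the $\ell_1$-normalized kernel with additive error. Our results concern exact values and relative error. The methods of [4], [5] avoid the cost $n^k$ by discarding tuples or sets with many connected components, which changes the features. We leave the features unchanged.

Composing the types of distant tuples, and reducing counts to connected tuples by inclusion–exclusion, are standard techniques in logic on structures of low degree, see [6], [7]. They give linear time when the degree, the alphabet, and the number of iterations are all constant, since there are then only constantly many labels. In our setting almost $n^k$ different labels can occur, and the difficulty is to match them between two graphs. Besides the classical cumulant expansion, we use acyclic join evaluation [8] and a splitting by size in the spirit of [9].

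Recent work proves unconditional lower bounds for deciding Weisfeiler-Lehman equivalence, where the refinement runs until it is stable [10], [11]. Our bounds are conditional, but they apply to two iterations on trees. They build on the digit encoding of Abboud, Lewi, and Williams [12] and on a theorem of Marx [13], [14]. We know of no earlier separation between the costs of set and tuple kernels.

### C. Outline

Section II defines the kernels and the hardness assumptions. Section III factorizes tuple labels, and Section IV derives the algorithms. Section V contains the lower bounds for sets.

## II. PRELIMINARIES

The input consists of two simple graphs $G$ and $H$ with at most $n$ nodes each and maximum degree at most $\Delta$, where $\Delta\ge2$. Nodes may carry labels of $\mathcal O(\log n)$ bits. Unless stated otherwise, $k\ge2$ is fixed and hidden constants may depend on it. Logarithms are binary by default. We regard refined labels as nested formal objects, so they can be compared across graphs.

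### A. Set Kernels and Tuple Kernels

For a $k$-set $S$, let $N(S)$ be the set of nodes outside $S$ that have a neighbor in $S$. The *$k$-LWL* [1] starts from the isomorphism type $l^0(S)$ of $G[S]$ and computes
$$l^{i+1}(S)=\big(l^i(S),\{\!\{l^i(S-v+r)\mid v\in S,\ r\in N(S)\}\!\}\big).$$
The moves from $S$ to $S-v+r$ are the arcs of the *$k$-set graph*. In the global variant, the *$k$-GWL*, the node $r$ ranges over $V(G)\setminus S$.

Two facts about the $k$-LWL follow by induction. First, $l^i(S)$ is the same in every induced subgraph that contains all nodes within distance $i$ of $S$. Second, for $j\le i$, the label $l^i(S)$ determines the multiset of sequences $(l^{i-1}(S_1),\dots,l^{i-j}(S_j))$ over all walks $S,S_1,\dots,S_j$ in the $k$-set graph.

For a $k$-tuple $z$, the label $\lambda^0(z)$ records the node labels, equalities, and adjacencies of its entries. Let $z[j\to r]$ be the result of setting position $j$ to $r$, and put
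$$\lambda^{i+1}(z)=\big(\lambda^i(z),M_1(z),\dots,M_k(z)\big),\qquad M_j(z)=\{\!\{\lambda^i(z[j\to r])\mid r\in R_j(z)\}\!\}.\tag{1}$$
We consider three choices.

- The *ordered $k$-LWL* labels the injective tuples. Here $R_j(z)=N(z)$ is the neighborhood of the underlying set.
- The *$\delta$-$k$-LWL* [3] labels all tuples, and $R_j(z)$ is the set of neighbors of $z_j$.
- The *$k$-WL* labels all tuples, and $R_j(z)=V(G)$.

The label of a tuple under the ordered $k$-LWL determines the $k$-LWL label of its underlying set, by recursively merging the $k$ multisets.

For each of the five algorithms, $\phi^h(G)$ is the histogram of the labels of iteration $h$, and
$$K^h(G,H)=\langle\phi^h(G),\phi^h(H)\rangle$$
is the number of pairs with equal labels. The kernel over all iterations is $K^0+\dots+K^h$, so $K^h$ is the difference of two such kernels.

### B. Hardness Assumptions

In *$2k$-SUM* we are given lists $A_1,\dots,A_k,B_1,\dots,B_k$, each of $N$ nonnegative integers of $\mathcal O(\log N)$ bits. We ask whether $\sum_i a_i=\sum_i b_i$ for some $a_i\in A_i$ and $b_i\in B_i$. The *$2k$-SUM conjecture* excludes time $\mathcal O(N^{k-\varepsilon})$ for every $\varepsilon>0$, see [12]. For $k=2$ it follows from the 3SUM conjecture.

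A *cubic CSP* is a binary constraint satisfaction problem whose constraint graph is simple, bipartite, and 3-regular. Let it have $c$ variables on each side and domain size $q$. Unless the Exponential Time Hypothesis (ETH) fails, satisfiability cannot be decided in time $f(c)\,q^{o(c/\log c)}$ for any computable $f$ [13], [14, Theorems 1.4 and 1.5]. We may assume that the constraint graph is connected.

A *symbol* of the CSP is a constraint together with a pair of values that it allows. A *triple* of a variable consists of one symbol for each of its three constraints, all giving the variable the same value. Satisfying assignments correspond to the choices of one symbol per constraint that form a triple at every variable.

## III. FACTORIZATION OF TUPLE LABELS

A *partial tuple* is a map $z\colon B\to V(G)$ with $B\subseteq[1\!:\!k]=\{1,\dots,k\}$. We write $z-j$ for its restriction to $B\setminus\{j\}$. The tuple $z[j\to r]$ has domain $B\cup\{j\}$. Depending on the algorithm, either all partial tuples or only the injective ones are *admissible*. Two partial tuples are *$\rho$-far* if every node of one has distance more than $\rho$ from every node of the other.

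**Definition 1.** *Let $\lambda$ be an isomorphism-invariant labeling of the admissible partial tuples of all graphs, such that $\lambda(z)$ determines the domain of $z$. It is* factorizing with range $\rho$ *if the following hold.*

- *(F1) For every subset $C$ of the domain, $\lambda(z|_C)$ is a function of $\lambda(z)$.*
- *(F2) If $z^1$ and $z^2$ have disjoint domains and are $\rho$-far, then $\lambda(z^1\cup z^2)$ is a function of $\lambda(z^1)$ and $\lambda(z^2)$.*
- *(F3) Adding or deleting connected components that avoid $z$ does not change $\lambda(z)$.*

*The functions in (F1) and (F2) must not depend on the graph.*

We write these functions as $\alpha|_C$ and $\alpha_1\cdot\alpha_2$. By (F3), labels with pairwise disjoint domains can be realized together in a disjoint union of graphs. Hence their product is always defined, it is associative and commutative, and the label of the empty tuple is its unit. For the same reason, labels with disjoint domains $B_1,B_2$ satisfy
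$$(\alpha_1\cdot\alpha_2)|_C=\alpha_1|_{B_1\cap C}\cdot\alpha_2|_{B_2\cap C}.\tag{2}$$

We apply Equation (1) to partial tuples as well, with $j$ still ranging over $[1\!:\!k]$. For the $\delta$-$k$-LWL we set $R_j(z)=\emptyset$ if $j$ is outside the domain. By induction, the label of a tuple determines its label after any renaming of positions.

**Lemma 1.** *For the ordered $k$-LWL and the $\delta$-$k$-LWL, $\lambda^h$ is factorizing with range $h+1$.*

*Proof.* Property (F3) is immediate, as is the case $h=0$. We pass from $i$ to $i+1$. The first component of (1) is covered by induction, so we only treat the multisets.

For (F1) it suffices to delete one position $a$. Let $z'=z-a$. For the $\delta$-$k$-LWL and $j\neq a$, we obtain $M_j(z')$ by restricting the entries of $M_j(z)$, and $M_a(z')$ is empty.

For the ordered $k$-LWL, $N(z')$ consists of the nodes of $N(z)\cup\{z_a\}$ that are adjacent to $z'$. So $M_a(z')$ is obtained by adding $\lambda^i(z)$ to $M_a(z)$ and keeping the entries in which position $a$ is adjacent to another position. For $j\ne a$, the tuple $z'[j\to r]$ arises from $z'[a\to r]$ by deleting position $j$, if present, and renaming $a$ to $j$. Thus $M_a(z')$ determines $M_j(z')$.

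For (F2), let $z=z^1\cup z^2$ with $(i+2)$-far parts. Then $R_j(z)$ is the disjoint union of $R_j(z^1)$ and $R_j(z^2)$. For $r\in R_j(z^1)$, the tuples $z^1[j\to r]$ and $z^2-j$ are $(i+1)$-far, so
$$\lambda^i(z[j\to r])=\lambda^i(z^1[j\to r])\cdot\lambda^i(z^2-j).$$
The case $r\in R_j(z^2)$ is symmetric. Hence $\lambda^{i+1}(z^1)$ and $\lambda^{i+1}(z^2)$ determine $M_j(z)$. □

The labels of the $k$-WL depend on the whole graph, but this dependence can be split off.

**Lemma 2.** *There are a factorizing labeling $\nu^h$ with range $2^h$ and a graph invariant $g^h$ such that the $k$-WL label $\lambda^h(z)$ of a $k$-tuple of $G$ and the pair $(\nu^h(z),g^h(G))$ determine each other.*

*Proof.* Let $\nu^0=\lambda^0$ and let $g^0$ be constant. Write $(j\to r)$ for the tuple with the single entry $r$ at position $j$, and $[\alpha]$ for the basis vector of a label $\alpha$. Define $\nu^{i+1}(z)=(\nu^i(z),D_1(z),\dots,D_k(z))$, where
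$$D_j(z)=\sum_{r\in V(G)}\Big([\nu^i(z[j\to r])]-[\nu^i(z-j)\cdot\nu^i(j\to r)]\Big),$$
and let $g^{i+1}(G)=\{\!\{\nu^i(1\to r)\mid r\in V(G)\}\!\}$. These labels again respect renaming of positions.

The term of $r$ vanishes if $r$ is $2^i$-far from $z-j$, which gives (F3). Restricting all terms of $D_j(z)$ to $C\cup\{j\}$ yields $D_j(z|_C)$, which gives (F1). If $z^1$ and $z^2$ are $2^{i+1}$-far, every $r$ is $2^i$-far from at least one of them. Comparing the terms of each $r$ shows
$$D_j(z^1\cup z^2)=D_j(z^1)\cdot[\nu^i(z^2-j)]+[\nu^i(z^1-j)]\cdot D_j(z^2),$$
with the product extended bilinearly. This gives (F2).

By induction, $\lambda^{i+1}(z)$ is equivalent to $\nu^i(z)$, $g^i(G)$, and the $k$ sums $\sum_r[\nu^i(z[j\to r])]$. Restricting the first sum to position 1 yields $g^{i+1}(G)$. In turn, $g^{i+1}(G)$ determines $g^i(G)$, and together with $\nu^i(z)$ it determines the sums subtracted in the $D_j(z)$. The claim follows. □

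The $k$-WL kernel is therefore zero if $g^h(G)\ne g^h(H)$, and otherwise equals the kernel of $\nu^h$. From now on $\lambda$ denotes one of the three factorizing labelings, and $\rho$ is its range, $h+1$ or $2^h$.

By unfolding the recursion and sorting from the bottom up, we can write a label as a canonical string in time $(\Delta^\rho\log n)^{\mathcal O(1)}$. For $D_j$ we only visit the nodes within distance $2^i$ of the tuple. Restrictions and products are computed from representative tuples, placed in disjoint copies of the input graphs when necessary.

A label $\alpha$ *splits along* a partition $\pi$ of its domain if $\alpha=\prod_{B\in\pi}\alpha|_B$. A label with nonempty domain is *prime* if it splits along no partition with several blocks. The following lemma is the property that set labels lack.

**Lemma 3.** *Let $\pi$ and $\pi'$ be partitions of $[1\!:\!k]$. For $B\in\pi$ and $C\in\pi'$, let $\alpha_B$ and $\beta_C$ be labels with domains $B$ and $C$. Then $\prod_B\alpha_B=\prod_C\beta_C$ if and only if*

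- *(a) every $\alpha_B$ splits along the partition induced by $\pi'$, and every $\beta_C$ along the partition induced by $\pi$, and*
- *(b) $\alpha_B|_{B\cap C}=\beta_C|_{B\cap C}$ whenever $B\cap C\ne\emptyset$.*

*In particular, every label of a $k$-tuple is a product of primes in exactly one way.*

*Proof.* Suppose the products are equal. By (2), restriction to $B\cap C$ gives (b), and restriction to $B$ or to $C$ then gives (a). Conversely, under (a) and (b) both products equal $\prod_{B,C}\alpha_B|_{B\cap C}$. A prime factorization exists by repeated splitting. For two prime factorizations, (a) forces $\pi=\pi'$, and (b) then identifies the factors. □

## IV. ALGORITHMS FOR TUPLE KERNELS

Call a nonempty partial tuple *connected* if it is not the union of two nonempty $\rho$-far parts. There are only $n\Delta^{\mathcal O(\rho)}$ connected tuples, and breadth-first search lists them.

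### A. An Exact Algorithm

We first express the feature vector through connected tuples. Put $[\lambda(z)]=0$ if $z$ is not admissible. For nonempty $z$, define the cumulant $\kappa(z)$ recursively by
$$[\lambda(z)]=\sum_{\pi}\prod_{B\in\pi}\kappa(z|_B),\tag{3}$$
where $\pi$ ranges over the partitions of the domain of $z$. Thus $\kappa(z)$ is an integer combination of $\mathcal O(1)$ labels. Let $\Psi_B(G)$ be the sum of $\kappa(z)$ over all $z\colon B\to V(G)$.

**Lemma 4.** *If $z$ is not connected, then $\kappa(z)=0$. Moreover, the histogram of $\lambda$ on the admissible $k$-tuples of $G$ is $\sum_\pi\prod_{B\in\pi}\Psi_B(G)$.*

*Proof.* We use induction on the size of the domain. Let $z=z^1\cup z^2$ with nonempty $\rho$-far parts. Then $[\lambda(z)]=[\lambda(z^1)]\cdot[\lambda(z^2)]$. By (3) for $z^1$ and $z^2$, this is the sum over the partitions in which no block meets both parts. Every other partition with several blocks contributes zero by induction. The only remaining term of (3) is $\kappa(z)$, which must therefore vanish. Summing (3) over $V(G)^k$ gives the second claim. □

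So each $\Psi_B$ has at most $m=n\Delta^{\mathcal O(\rho)}$ nonzero coefficients. Algorithm 1 computes the inner product without multiplying out. It uses the bipartite graph $Q(\pi,\pi')$ on the disjoint union of $\pi$ and $\pi'$, in which $B\in\pi$ and $C\in\pi'$ are adjacent if they intersect. This graph has at most $k$ edges.

---

**Algorithm 1** Exact Evaluation of a Tuple Kernel

1. Compute $\Psi_B(G)$ and $\Psi_B(H)$ for all nonempty $B\subseteq[1\!:\!k]$.
2. For each pair $\pi,\pi'$ of partitions of $[1\!:\!k]$:
   - Give each $B\in\pi$ the weighted list $\Psi_B(G)$, and each $C\in\pi'$ the weighted list $\Psi_C(H)$.
   - Delete the labels that violate condition (a) of Lemma 3.
   - Sum the products of the weights over all choices of one label per list that satisfy condition (b).
3. Return the total.

---

**Theorem 1.** *For the ordered $k$-LWL, the $\delta$-$k$-LWL, and the $k$-WL, the value $K^h(G,H)$ can be computed deterministically in time*
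$$n^{\lfloor k/4\rfloor+1}(\Delta^\rho\log n)^{\mathcal O(1)}.$$

*Proof.* Correctness follows from Lemmas 3 and 4. Only the summation in step 2 needs analysis. Along each edge $BC$ of $Q(\pi,\pi')$, condition (b) asks that two keys be equal, namely the restrictions to $B\cap C$. We first replace all keys by integers through sorting.

Suppose $Q(\pi,\pi')$ is a forest, and process it from the leaves. For a child, add up the weights of its labels with each key. Then multiply the weight of each label of the parent by the sum for its key. The answer is the product of the total weights at the roots. This takes $\mathcal O(m\log m)$ operations on numbers of $\mathcal O(\log n)$ bits.

In general we use a theorem of Alon, Mubayi, and Thomas [15]: a triangle-free graph with $e$ edges becomes a forest after deleting at most $e/4$ suitable nodes. We try the at most $m^{\lfloor k/4\rfloor}$ choices of labels for these nodes and discard the inconsistent ones. For each remaining choice we filter the neighboring lists by their keys and solve the forest. □

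The exponent has to grow almost linearly with $k$.

**Proposition 1.** *Unless ETH fails, none of the three tuple kernels can be evaluated exactly in time $f(k)\,n^{o(k/\log k)}$, even for $h=0$ on labeled graphs of maximum degree two.*

*Proof.* Given a cubic CSP, let $k=3c$ be its number of constraints. Let $G$ have one triangle for each triple of a left variable, with its nodes labeled by the three symbols. Build $H$ likewise from the right variables.

Take $x$ disjoint copies of $G$ and $y$ disjoint copies of $H$. Let $P(x,y)$ count the pairs of isomorphic $k$-sets of these two graphs in which every constraint occurs. By inclusion–exclusion over deleted constraints, $k!\,P(x,y)$ is a signed sum of $2^k$ kernel values. No two constraints share both variables, so all sets counted are edgeless.

Fix one symbol per constraint. For a left variable, consider the number of ways to pick its three symbols from distinct triangles. By inclusion–exclusion, this is a polynomial in $x$ without constant term. Its linear coefficient is 2 if the symbols form a triple and 0 otherwise. The same holds on the right. Hence the coefficient of $x^cy^c$ in $P$ is $4^c$ times the number of satisfying assignments. Interpolation finds it using graphs with $k^{\mathcal O(1)}q^4$ nodes. □

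### B. A Deterministic Approximation Algorithm

If a small relative error is allowed, we can ignore the rare event that two prime factors lie close together. To make this event rare, we divide the candidates for each factor into a few cells in which their location is either fixed or well spread.

**Theorem 2.** *For the three tuple kernels and $\varepsilon\in(0,1)$, a number $E$ with $(1-\varepsilon)E\le K^h(G,H)\le E$ can be computed deterministically in time*
$$n\,(\varepsilon^{-1}\Delta^\rho\log n)^{\mathcal O(1)}.$$

*Proof.* Call a family of admissible tuples of one graph, with disjoint domains, *independent* if its union is admissible and the label of the union is the product of the labels. By (2), subfamilies of independent families are independent. By (F2), adding a tuple that is $\rho$-far from all members preserves independence.

Let $P_B$ be the set of pairs $(x_B,y_B)$ of admissible tuples of $G$ and $H$ with domain $B$ and the same prime label. Such tuples are connected. By unique factorization, the kernel of $\lambda$ equals $\sum_\pi K_\pi$, where $K_\pi$ counts the elements of $\prod_{B\in\pi}P_B$ for which both $(x_B)_B$ and $(y_B)_B$ are independent.

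Let $b=\Delta^{\mathcal O(\rho)}$ bound the number of connected tuples that are not $\rho$-far from a given tuple, and let $L=\lceil2k^2b/\varepsilon\rceil$. The set $P_B$ is a disjoint union of rectangles $X\times Y$, one for each prime label. We divide it into cells as follows.

1. Break every side with fewer than $L$ elements into singletons. Each tuple now occurs in at most $L$ rectangles.
2. Group the rectangles by $\lfloor\log(|X||Y|)\rfloor$, which gives $\mathcal O(\log n)$ groups.
3. In a group with at most $2L^2$ rectangles, make each rectangle a cell. For every larger group, make its union one cell.

This yields $\mathcal O(L^2\log n)$ cells. Their sizes are computed from the $\mathcal O(mL)$ rectangles, without listing the pairs.

For a uniformly random pair of a cell, each of the two coordinates is either *constant* or *spread*, meaning that it takes each value with probability at most $1/L$. For a single rectangle this is clear. In a merged group the rectangles have sizes in some interval $[w,2w)$. A given tuple then occurs in at most $2wL$ of the more than $2wL^2$ pairs, so both coordinates are spread.

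Now fix $\pi$ and one cell for each block. If the constant coordinates in $G$, or those in $H$, are not independent, this choice contributes nothing to $K_\pi$. Otherwise, draw one pair from each cell, uniformly and separately. A spread coordinate fails to be $\rho$-far from another given coordinate in the same graph with probability at most $b/L$. With probability at least $1-2k^2b/L\ge1-\varepsilon$ no such failure occurs, and then both families are independent.

So let $E$ be the sum, over all $\pi$ and all choices of cells with independent constant coordinates, of the product of the cell sizes. There are $(L\log n)^{\mathcal O(1)}$ choices, and each is tested with $\mathcal O(1)$ label computations. □

Three applications of Theorem 2 also approximate the normalized value $K^h(G,H)/\sqrt{K^h(G,G)K^h(H,H)}$ with small relative error.

## V. LOWER BOUNDS FOR SET KERNELS

We show that it is hard to decide whether $K^h(G,H)>0$. This rules out exact evaluation as well as approximation within any factor.

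### A. A Tight Bound on Trees

Let $U$ and $W$ be lists of vectors in $\mathbb N^t$, all with the same coordinate sum $D\ge t+3$. A *collision* is a choice of $k$ distinct entries of $U$ and $k$ distinct entries of $W$ with equal sums. The next lemma adapts [12, Lemma 3.1].

**Lemma 5.** *For every $\gamma>0$, $2k$-SUM reduces to deciding whether a collision exists, with lists of length $\mathcal O(N^{1+\gamma})$ and $t,D=\mathcal O(\log N)$. The reduction takes time $N^{1+\gamma}\log^{\mathcal O(1)}N$.*

*Proof.* Write all numbers with $s$ digits in a base $q$. Choose the constant $q$ so large that $(2k+1)^s=\mathcal O(N^\gamma)$. We have $\sum_i a_i=\sum_i b_i$ if and only if there are integer carries $c_p\in[-k,k]$ with $c_0=c_s=0$ and
$$c_p-q\,c_{p+1}+\sum_i a_i[p]=\sum_i b_i[p]\qquad(0\le p<s).$$

Represent each number by its digit vector. For a number in $A_1$, take one vector for each sequence of carries, with $c_p-q\,c_{p+1}$ added to coordinate $p$. Add $k(q+1)$ to every coordinate of every vector to make it nonnegative.

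Next append $(ke_i,\mathbf 1)\in\mathbb N^{2k}$ to the vectors from $A_i$, and $(\mathbf 1,ke_i)$ to those from $B_i$. Here $e_i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector. This forces a collision to use exactly one vector from each original list. One more coordinate raises all coordinate sums to a common $D\geq t+3$, without affecting the collisions. Let $U$ contain the vectors from the $A_i$, and $W$ those from the $B_i$. □

Fix $h\ge2$. The *gadget* of a vector $u$ has a *root* with $u[p]$ legs of type $p$ for each $p\in[1\!:\!t]$. A *leg of type $p$* is a path of $h-1$ nodes hanging from the root, whose last node has $p$ children, called *tips*. The tips have depth $h$.

To build $H$, take the gadgets of all entries of $W$, select one tip in each, and join the selected tips by a path. Build $G$ from $U$ in the same way, and then attach $kD+k$ new leaves to every tip of $G$. Both graphs are unlabeled trees.

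**Lemma 6.** *For the $k$-LWL, $K^h(G,H)$ equals the number of collisions.*

*Proof.* We first show that only sets of roots can have equal labels. The label $l^1(S)$ determines $|N(S)|$. In $H$ the roots have degree $D$ and disjoint neighborhoods, and all other nodes have smaller degree. Hence every $k$-set $T$ of $H$ has $|N(T)|\le kD$, with equality exactly when $T$ consists of roots.

In $G$, every $k$-set containing a tip has more than $kD$ neighboring nodes. Every node other than a root is within distance $h-1$ of a tip. So from a set $S$ containing such a node we reach a set with a tip in at most $h-1$ moves, by advancing a member closest to a tip. The label $l^h(S)$ records this, and therefore does not occur in $H$. Consequently, if $l^h(S)=l^h(T)$, then $S$ consists of roots. It follows that $|N(T)|=|N(S)|=kD$, so $T$ consists of roots as well.

Now let $S$ be a set of $k$ roots in either tree, and let $\sigma$ be the sum of their vectors. The nodes within distance $h-1$ of $S$ induce a forest $F$ of $k$ roots with $D$ paths each. This forest does not depend on $S$, so neither does $l^{h-1}(S)$.

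Consider a move to $S-v+r$, where $r$ starts a leg of type $p$. All nodes within distance $h-1$ of the new set lie in the induced forest $F_p$ formed by $F$ and the $p$ tips of this leg. So $l^{h-1}(S-v+r)$ is one of two labels that depend only on $p$. Call it $a_p$ if $v$ is the root of the leg, and $b_p$ otherwise. The multiset in $l^h(S)$ consists of $\sigma[p]$ copies of $a_p$ and $(k-1)\sigma[p]$ copies of $b_p$, for each $p$. Thus $\sigma$ determines $l^h(S)$.

Conversely, every $a_p$ differs from every $b_{p'}$, since only the latter describes a set containing an edge. Furthermore, $a_p$ determines the number of walks of length $h-1$ from $S-v+r$ in the $k$-set graph of $F_p$. This number increases strictly with $p$: all walks in $F_p$ survive in $F_{p+1}$, and sliding $r$ down to the new tip gives a further one. Hence the $a_p$ are pairwise distinct, and $l^h(S)$ determines $\sigma$. □

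**Theorem 3.** *Fix $k\ge2$, $h\ge2$, and $\varepsilon>0$. Under the $2k$-SUM conjecture, no algorithm decides in time $\mathcal O(n^{k-\varepsilon})$ whether the $k$-LWL kernel $K^h(G,H)$ is positive, even for unlabeled trees of maximum degree at most $\log^2n$.*

*Proof.* Lemmas 5 and 6 produce trees with $\mathcal O(N^{1+\gamma}\log^3N)$ nodes and maximum degree $\mathcal O(\log N)$. We may assume $\varepsilon<1$, and choose $\gamma$ with $(1+\gamma)(k-\varepsilon)<k$. □

Direct refinement takes time $\mathcal O(hn^k\Delta\log n)$, so the exponent is optimal. A similar construction covers the global variant.

**Proposition 2.** *The lower bound of Theorem 3 also holds for the $k$-GWL kernel $K^1$ on labeled forests of maximum degree at most $\log^2 n$.*

*Proof.* For each vector $u$, take a root labeled 0 with $u[p]$ children labeled $p$. Give each child one leaf, labeled $\mathsf g$ in the forest $G$ built from $U$, and $\mathsf h$ in the forest $H$ built from $W$. For each label, add isolated nodes to the forest in which it is rarer, until it occurs equally often in both. Both forests now have $n$ nodes.

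Among the $k(n-k)$ global neighbors of a set $S$, an edge inside $S$ appears $(k-2)(n-k)$ times, and an edge leaving $S$ appears $k-1$ times. So for each pair of node labels, $l^1(S)$ determines how many edges with these labels meet $S$.

Suppose $l^1(S)=l^1(T)$ for sets $S$ in $G$ and $T$ in $H$. Edges involving $\mathsf g$ or $\mathsf h$ exist in only one forest each, so both sets consist of roots and isolated nodes. They contain equally many roots, because each root has degree $D$. Their isolated nodes then carry the same labels. No label has isolated nodes in both forests, so there are none. The edge counts now show that $S$ and $T$ form a collision.

Conversely, a set of roots with vector sum $\sigma$ has $(k-1)\sigma[p]$ neighbors containing an edge with labels 0 and $p$. Its other neighbors are edgeless, and their types are determined by $\sigma$ and the label frequencies. So every collision gives equal labels, and Lemma 5 applies as before. □

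### B. The Threshold for Bounded-degree Graphs

For constant degree and a constant alphabet, hardness begins when a neighborhood of radius $h$ can store about $\log n$ bits.

**Theorem 4.** *Fix $\Delta\ge3$ and consider the $k$-LWL.*

1. *For fixed $k$, a fixed alphabet, and fixed $\varepsilon>0$, the feature vectors and the kernel can be computed exactly in time $n^{1+o(1)}$ whenever $h\le(1-\varepsilon)\log_{\Delta-1}\log n$.*
2. *Unless ETH fails, no algorithm decides $K^h(G,H)>0$ in time $f(k)\,n^{o(k/\log k)}$ for all $h\le\log_{\Delta-1}\log n+2$, even on forests over an alphabet that depends only on $\Delta$.*

*Proof.* For the first claim, the label of a partial tuple under the ordered $k$-LWL depends only on the nodes within distance $h$. There are $b=\mathcal O((\Delta-1)^h)=\mathcal O(\log^{1-\varepsilon}n)$ such nodes, so there are only $2^{\mathcal O(b\log b)}=n^{o(1)}$ labels. We can therefore multiply out the expression of Lemma 4 in time $n^{o(1)}$. Replacing tuple labels by set labels and dividing by $k!$ gives the feature vector.

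For the second claim, take a cubic CSP with $c=k$. It has at most $3kq^2$ symbols. Let $h\ge2$ be minimal with $(\Delta-1)^{h-1}\ge\log(3kq^2)$.

The *tree of a symbol* is a complete $(\Delta-1)$-ary tree of height $h-1$. Its top is labeled 0, and every other node is labeled with its index among its siblings. Each leaf also carries one bit, and these bits spell a binary code of the symbol. For each triple of a left variable, $G$ contains a root labeled $*$ joined to the tops of three new symbol trees, one for each symbol of the triple. We attach a node labeled $\mathsf g$ to every leaf. The forest $H$ is built from the right variables, with $\mathsf h$ in place of $\mathsf g$. Adding isolated $\mathsf g$-nodes to $G$ ensures $n\ge3kq^2$. Then $h$ is in the stated range, and $n\le k^{\mathcal O(1)}q^5$.

Every node other than a root is within distance $h$ of a node labeled $\mathsf g$ or $\mathsf h$. Hence only sets of roots can have equal labels. As in Lemma 6, all sets $S$ of roots share the label $l^{h-1}(S)$. If $r$ is the top of a tree of the symbol $s$, then $l^{h-1}(S-v+r)$ is a label $a_s$ or $b_s$, according to whether $v$ is the root adjacent to $r$. These labels depend only on $s$, and only $b_s$ describes a set containing an edge.

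The label $a_s$ determines $s$. Consider the walks of length $h-1$ from $S-v+r$ in which every set has exactly one non-root, and the last non-root carries a bit. A move increases the maximum depth by at most one. So in these walks the non-root descends from $r$ to a leaf of the symbol tree, and every such descent occurs. Their sequences of isomorphism types list the address and the bit of every leaf.

Thus two sets of roots have equal labels exactly when they carry the same multiset of symbols. A satisfying assignment gives such a pair. Conversely, in such a pair the two variables of each constraint contribute equally many roots. By connectivity all variables contribute equally many, and hence exactly one each. The chosen triples agree on every constraint, so they form a satisfying assignment. □

On these instances, and indeed for all $h=o(\log n)$ at constant degree, Theorem 2 approximates the ordered $k$-LWL kernel in time $n^{1+o(1)}$ for every fixed $k$.

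## VI. CONCLUSION AND FUTURE WORK

We separated the cost of a higher-order Weisfeiler-Lehman kernel from the number of objects that it labels. Under the stated assumptions, the comparison of tuples and sets comes out as follows.

> *On graphs of low degree, the $n^k$ barrier can be broken for tuple kernels and cannot be broken for set kernels. Forgetting the order saves a factor $k!$ in the number of objects, but destroys the factorization that makes enumerating them unnecessary.*

Our results are asymptotic and we have not run experiments, so the input size at which the algorithms pay off remains to be measured. The optimal exponent for exact tuple kernels is also open, between the bounds of Proposition 1 and Theorem 1. Finally, our lower bounds do not address additive approximation of the cosine-normalized set kernel.
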